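# Optimal Codes for Linear Multiclass Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary encoded predictions (BEP) surrogate handles $n$ classes and a reject option with only $d=\log_2 n$ functions, and it is consistent whichever codeword each class receives. We ask how many features a *linear* BEP classifier needs when the code is chosen optimally. For classes given by independent Gaussian prototypes, we show that the sharp threshold is $n/(d\ln d)$, compared with $n/2$ for a code fixed in advance. Below the threshold, we determine the limit of the optimal abstain risk. For arbitrary prototypes in general position, we give a polynomial-time algorithm that finds a perfect code with $O(n\log d/d)$ features. This is optimal up to the factor $\log d$, and improves the classical bound of about $n/2$. We also extend the sharp threshold to all code lengths up to $(2-\delta)\log_2 n$.

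## 1. Introduction

When a problem has very many classes, one would like to learn far fewer functions than there are classes. The extreme choice is to give each of $n=2^d$ classes its own $d$-bit codeword and to learn one function per bit. Ramaswamy, Tewari and Agarwal (2015) showed that their BEP surrogate does this consistently if the classifier may abstain at cost $\frac12$. Their guarantee concerns minimization over all functions, so any bijection between classes and codewords will do. They also report that the method does badly with linear functions, and attribute this to a lack of representation power.

With linear functions, the choice of bijection matters. How much of the lost power can the best code recover?

Codes chosen without looking at the classes are well understood. If each class is one Gaussian vector, the counting theorem of Wendel (1962) and Cover (1965) shows that fitting such a code takes about $n/2$ features. Daniely et al. (2012) prove that randomly assigned codes have large approximation error when classes greatly outnumber features. Evron et al. (2023) show empirically that adapting the assignment to the classes helps.

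Choosing the code freely amounts to separating $n$ points from each other with $d$ hyperplanes. For points in general position, repeated ham sandwich cuts achieve this in dimension about $n/2$ (Boland and Urrutia, 1995). The topological bound for equipartitions gives the same dimension (Mani-Levitska et al., 2006), while points on the moment curve need about $n/d$ (Avis, 1984). We know of no earlier upper bound that is $o(n)$. Har-Peled and Jones (2020) treat random points in a fixed dimension, where polynomially many hyperplanes are needed, and obtain bounds that are tight up to logarithmic factors.

We show that for Gaussian prototypes in $\mathbb R^a$, the optimal abstain risk is governed by
$$\kappa=\frac{a\,d\ln d}{n}.$$
At abstention cost $\frac12$, the risk follows an explicit curve from $\frac{\ln2}{2}$ at $\kappa=0$ to zero at $\kappa=1$. For $\kappa>1$, every prototype can be classified correctly. At every finite $\kappa$, a code fixed in advance is asymptotically no better than always abstaining.

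The threshold has a simple interpretation. A random map from classes to codewords is a bijection with probability about $e^{-n}$, as in perfect hashing (Fredman and Komlós, 1984). Turning every hyperplane by an angle somewhat above $1/d$ changes the codeword of most classes. Each of the $ad$ weights therefore has about $d$ usefully different values, and the threshold lies at $d^{ad}=e^n$.

The main difficulty is to show that these settings act like independent trials, although their individual bits can be almost perfectly correlated. We use the second moment method, together with an inequality that adapts an argument of Han and Niles-Weed (2024) for permutation mixtures.

### 1.1. Overview

Section 2 fixes notation. Section 3 gives the optimal abstain risk for Gaussian prototypes. Section 4 gives the algorithm for arbitrary prototypes. Section 5 treats longer codes, and Section 6 lists what remains open. The proofs are in the appendix.

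## 2. Preliminaries

The instance space is $\mathbb R^a$, the classes are $[n]$, and the prediction $n+1$ means abstaining. Fix $\alpha\in(0,1]$. The abstain loss $\ell^\alpha$ is $0$ for a correct prediction, $1$ for a wrong one and $\alpha$ for abstaining. Its expectation under a distribution $D$ is written $\mathrm{er}_D[h]$.

Let $N=2^d\ge n$. A *code* is an injection $B:[n]\to\{\pm1\}^d$. Fix $\tau\in(0,1)$. For $W\in\mathbb R^{d\times a}$ with rows $w_j$, the linear BEP classifier is
$$h_{B,W}(x)=\begin{cases}n+1&\text{if }\min_j|w_j\cdot x|\le\tau,\\ B^{-1}(\operatorname{sign}(-Wx))&\text{otherwise.}\end{cases}$$
Predicting an unused codeword counts as an error.

Given prototypes $v_1,\dots,v_n\in\mathbb R^a$ and a noise level $\sigma\ge0$, the distribution $D$ draws $Y$ uniformly and then draws $X\sim\mathcal N(v_Y,\sigma^2\mathbf I)$. *Gaussian prototypes* are independent $\mathcal N(0,\mathbf I)$ vectors. This is the family of distributions used in the synthetic experiment of Ramaswamy et al. (2015).

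We call the prototypes *separable* if, for some $W$, the vectors $Wv_y$ have no zero entries and have distinct sign patterns. After scaling $W$, this says that some code gives zero BEP surrogate loss and zero abstain loss on every prototype.

"With high probability" means with probability tending to one over the prototypes.

## 3. Optimal Abstain Risk for Gaussian Prototypes

For $0\le s\le q\le1$ and $\kappa\ge0$, define
$$J(q,s)=s\ln s+(1-s)\ln(1-s)+q-q\ln q+\sup_{x>0}\{q\ln x-s\ln(e^x-1)\},$$
$$r_\alpha(\kappa)=\min\{\alpha(1-q)+q-s:\ 0\le s\le q\le1,\ J(q,s)\le\kappa\}.$$
The function $J$ is the large deviation rate for $qn$ balls to occupy $sn$ out of $n$ bins. In $r_\alpha$, the variable $q$ is the fraction of classes on which the classifier predicts, and $s$ is the fraction that it gets right.

Our first theorem is proved in Appendices A and B.

**Theorem 1.** *Let $n=2^d\to\infty$ and let the prototypes be Gaussian. Suppose that $a\ge d$, that $ad\ln d/n\to\kappa\in[0,\infty)$, and that $\sigma d\sqrt{\ln d}\to0$. Then:*

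1. *$\inf_{B,W}\mathrm{er}_D[h_{B,W}]\to r_\alpha(\kappa)$ in probability.*
2. *If $\kappa>1$, the prototypes are separable with high probability.*
3. *If $B$ is independent of the prototypes, then $\inf_W\mathrm{er}_D[h_{B,W}]\to\alpha$ in probability.*

**Remark:** Since $J(1,1)=1$, the limit $r_\alpha(\kappa)$ is positive exactly when $\kappa<1$. At the other end, $r_{1/2}(0)=\frac{\ln2}{2}\approx0.347$ and $r_1(0)=1/e$. These values are reached with $d$ features, and they do not improve until $a$ is of order $n/(d\ln d)$.

**Remark:** The lower bounds in parts 1 and 3 hold for i.i.d. prototypes from any distribution and at any noise level. Gaussian prototypes are therefore asymptotically the most favorable i.i.d. model.

## 4. Code Selection Algorithm

We now assume only that the prototypes are in *general position*, meaning that any $\min(a,n)$ of them are linearly independent. Let $n=2^d$. If $a\ge n$, every code can be realized, so suppose that $a<n$.

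The idea is to postpone some decisions. A prototype that lies on a hyperplane can later be moved to either side of it. If it lies on $b$ of the hyperplanes, it has $2^b$ candidate codewords, and a matching can choose among them, as in cuckoo hashing (Pagh and Rodler, 2004).

Put $b=\lceil5\log_2d\rceil$, and let $L$ be the power of two with $d/(2b)<L\le d/b$.

1. Split the bits into $L$ blocks of size at least $b$. Split the classes into $L$ groups of size $n/L$.
2. For each $l\in[L]$, project the prototypes outside group $l$ onto the orthogonal complement of the span of group $l$. Apply an invertible linear map and normalize, so that the resulting unit vectors satisfy $\sum_yu_{l,y}u_{l,y}^\top\preceq2L\,\mathbf I$. This is an approximate transform in the sense of Forster (2002).
3. For each bit $j$ in block $l$, draw an independent standard Gaussian vector $\xi_j$. Give each class $y$ outside group $l$ the sign of $\xi_j\cdot u_{l,y}$ in position $j$.
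4. A class in group $l$ now has all its signs fixed except those in block $l$, which defines a subcube of $\{\pm1\}^d$. Match the classes to distinct vertices of their subcubes. Let $B(y)$ be the negative of the vertex matched to $y$.

The guarantee below is proved in Appendix C. Its second part is the moment curve bound of Avis (1984).

**Theorem 2.** *Let $n=2^d$ with $d\ge2$.*

1. *If $a\ge4\lceil5\log_2d\rceil\,n/d$, then any $n$ prototypes in general position in $\mathbb R^a$ are separable. A code and a separating matrix can be found in randomized polynomial time, using exact real arithmetic.*
2. *If $a<1+(n-1)/d$, some prototypes in general position are not separable.*

**Remark:** In geometric terms, any $2^d$ points in general position in dimension $O(2^d\log d/d)$ can be placed one in each orthant of $d$ hyperplanes. The proof uses the fact that a hyperplane can pass through points. It gives no new bound for equipartitions of continuous measures.

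## 5. Codes of Length $d>\log_2 n$

Unused codewords appear when $n$ is not a power of two, or when extra bits are added on purpose. Define
$$\varphi(z)=z+(1-z)\ln(1-z),\qquad a^*(n,d)=\frac{2^d\,\varphi(n/2^d)}{d\ln d}.$$
The next theorem, proved in Appendix D, extends the threshold of Theorem 1.

**Theorem 3.** *Fix $\delta,\varepsilon\in(0,1)$. Let $n\to\infty$ with $\log_2n\le d\le(2-\delta)\log_2n$. With high probability, Gaussian prototypes are separable if $a\ge(1+\varepsilon)a^*(n,d)$, and are not separable if $a\le(1-\varepsilon)a^*(n,d)$.*

**Remark:** When $2^d/n\to\infty$, the threshold is asymptotic to $n^2/(2^{d+1}d\ln d)$, so each extra bit halves the number of features needed. Once $2^d/n^2\to\infty$, the signs of $d$ raw features already separate the prototypes, by a union bound over pairs. The requirement thus falls from $n^{1-o(1)}$ to $O(\log n)$ features as the code length roughly doubles.

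## 6. Conclusion

We have determined how well a linear BEP classifier can do on Gaussian prototypes with the best code, and how code length trades off against the number of features. The results are asymptotic, and since they involve $\ln\log_2 n$, convergence may be slow.

Two gaps remain. The bounds of Theorem 2 differ by a factor of order $\log d$. Also, Theorems 1 and 3 only prove that good codes exist. At $n=2^d$, our algorithm needs a factor of order $\log^2d$ more features than the Gaussian threshold.

---

# Appendix

Theorem 1 is proved in two parts: the lower bounds in Appendix A and the upper bounds in Appendix B. In Appendices A, B and D, inequalities are asserted for all sufficiently large $d$.

## A. Proof of the Lower Bounds on the Abstain Risk

Let $O_m$ be the number of bins occupied when $m$ balls are thrown uniformly and independently into $N$ bins. We first collect some standard facts.

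**Lemma 4.**

1. *If the balls are i.i.d. from any distribution on the $N$ bins, they occupy at least $t$ bins with probability at most $\Pr(O_m\ge t)$.*
2. *For $t\le m\le N$, we have $\Pr(O_m=t)\le3\sqrt N e^{-NJ(m/N,t/N)}$. If $m/N\to q$ and $t/N\to s$ with $0<s<q\le1$, then $\Pr(O_m=t)=e^{-NJ(q,s)+o(N)}$.*
3. *For $1\le m\le N$, we have $e^{-N\varphi(m/N)}\le\Pr(O_m=m)\le e^{-N\varphi((m-1)/N)}$.*
4. *$J$ is nonnegative and convex in $s$, and it vanishes exactly when $s=1-e^{-q}$. The function $r_\alpha$ is right-continuous and is smaller than $\alpha$.*

*Proof.* (1) Fix two bins with relative masses $u$ and $1-u$. Condition on which $k$ balls fall in these two, and on the positions of the other balls. For $k\ge1$, both bins are occupied with probability $1-u^k-(1-u)^k$, which is largest at $u=\frac12$. Repeatedly averaging the largest and smallest masses leads in the limit to the uniform distribution.

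(2) We have
$$\Pr(O_m=t)=\binom Nt\frac{m!}{N^m}\,[x^m](e^x-1)^t.$$
The coefficient is at most $\inf_{x>0}x^{-m}(e^x-1)^t$. When $m/t$ stays in a compact subset of $(1,\infty)$, it equals this infimum times $\Theta(t^{-1/2})$ (Flajolet and Sedgewick, 2009, Theorem VIII.8). Stirling's formula gives both claims.

(3) Compare $-\sum_{k<m}\ln(1-k/N)$ with an integral, using $\varphi'(z)=-\ln(1-z)$.

(4) Convexity in $s$ and lower semicontinuity follow from the definition, as does $J(0,0)=0$. For $q>0$, taking $x=q$ bounds $J(q,s)$ below by the binary relative entropy of $s$ with respect to $1-e^{-q}$. The expression in the supremum is concave in $\ln x$, and it is stationary at $x=q$ when $s=1-e^{-q}$. This identifies the zeros.

Lower semicontinuity and compactness show that the minimum defining $r_\alpha$ is attained and is right-continuous. Finally, $r_\alpha(\kappa)\le\alpha(1-q)+q-1+e^{-q}<\alpha$ for small $q>0$. ∎

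**Proof of the lower bounds in Theorem 1.** First let $\sigma=0$, and let the prototypes be i.i.d. from any distribution. We use sample compression (Littlestone and Warmuth, 1986).

A pair $(w,\theta)$ with $\theta\ge0$ sorts the prototypes into three sets, according to whether $w\cdot v$ is above $\theta$, below $-\theta$, or neither. After scaling up, the pair satisfies the respective constraints
$$w\cdot v_y-\theta\ge1,\qquad -w\cdot v_y-\theta\ge1,\qquad \pm w\cdot v_y\le\theta.$$
Every solution of this system with $\theta\ge0$ sorts the prototypes in the same way.

Consider the solution of least norm in $\mathbb R^{a+1}$. By the KKT conditions and Carathéodory's theorem, it is also the least-norm solution of $\theta\ge0$ together with at most $a+1$ of the constraints. There are $4n$ possible constraints, indexed by a class and a type.

A *description* lists at most $a+1$ such indices for each of the $d$ rows. Together with the prototypes it mentions, it determines a map from $\mathbb R^a$ to $\{\pm1\}^d\cup\{\bot\}$, where $\bot$ means abstaining. (Use a constant map if a listed system is infeasible.) Every $W$ agrees on the prototypes with some description. The number of descriptions is at most
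$$\left(\frac{4en}{a+1}\right)^{(a+1)d}\le e^{(\kappa+o(1))n}.\tag{1}$$

Fix a description and condition on the prototypes it mentions. There are at most $(a+1)d=o(n)$ of these, and the other prototypes have i.i.d. images.

**Case 1: the code is optimized.** Suppose that $m$ of the other prototypes avoid $\bot$ and that they occupy $t$ sign patterns. Fix $\varepsilon>0$. By Lemma 4(1) and (2), except with probability $O(n^{3/2})e^{-(\kappa+\varepsilon)n}$, there is $t'\in[t,m]$ with $J(m/n,t'/n)\le\kappa+\varepsilon$. By (1), this holds for all descriptions at once with high probability.

Under any code, at most one class per sign pattern is predicted correctly. The risk is therefore at least
$$\frac{\alpha(n-m)+m-t'}{n}-o(1)\ge r_\alpha(\kappa+\varepsilon)-o(1).$$
Now let $\varepsilon\downarrow0$ and use Lemma 4(4).

**Case 2: the code is fixed.** For the other prototypes, the events that $v_y$ is mapped to $-B(y)$ are independent, and their probabilities sum to at most $1$. Hence $k$ of them occur with probability at most $1/k!$. For $k=\lceil\varepsilon n\rceil$, this beats (1). So with high probability every $W$ has risk at least $\alpha(1-\varepsilon)$. The matrix $W=0$ has risk $\alpha$.

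Finally, let $\sigma>0$. The risk under $D$ is the expectation, over independent standard Gaussian vectors $\zeta_y$, of the noiseless risk on the prototypes $v_y+\sigma\zeta_y$. These prototypes are again i.i.d. Moving the infimum inside the expectation and applying Markov's inequality gives the same lower bounds. ∎

## B. Proof of the Upper Bounds on the Abstain Risk

The first lemma bounds the correlation between two copies of a symmetric event. Its proof adapts the complex Gaussian argument of Han and Niles-Weed (2024).

**Lemma 5.** *Let $\pi$ be a fully supported distribution on a finite set $\Omega$. Let $F\subseteq\Omega^n$ be invariant under permuting coordinates. Put $p=\pi^n(F)$, and suppose that $\mu^n(F)\le p$ for every distribution $\mu$ on $\Omega$.*

*Let $P$ be a distribution on $\Omega^2$ with both marginals equal to $\pi$, and let $1=s_1\ge s_2\ge\cdots$ be the singular values of $T_{cc'}=P(c,c')/\sqrt{\pi_c\pi_{c'}}$. Then*
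$$P^n(F\times F)\le p^2\prod_{i\ge2}(1-s_i)^{-1}.$$

*Proof.* Define the symmetric tensor $f(c_1,\dots,c_n)=\mathbf 1_F(c)\prod_i\sqrt{\pi_{c_i}}$. With a singular value decomposition $T=USV^\top$,
$$P^n(F\times F)=\langle f,T^{\otimes n}f\rangle\le\|(S^{1/2}U^\top)^{\otimes n}f\|\,\|(S^{1/2}V^\top)^{\otimes n}f\|.$$

Let $\xi$ be a standard complex Gaussian vector. By orthogonality of monomials, every symmetric tensor $g$ satisfies $\|g\|^2=\mathbf E|\langle g,\xi^{\otimes n}\rangle|^2/n!$. For any complex vector $\eta$, the hypothesis on $F$ and Cauchy–Schwarz give
$$|\langle f,\eta^{\otimes n}\rangle|\le p\Big(\sum_c\sqrt{\pi_c}\,|\eta_c|\Big)^n\le p\|\eta\|^n.$$

Take $\eta=US^{1/2}\xi$. The variables $|\xi_i|^2$ are independent unit exponentials, so
$$\|(S^{1/2}U^\top)^{\otimes n}f\|^2\le\frac{p^2}{n!}\,\mathbf E\Big(\sum_is_i|\xi_i|^2\Big)^n=p^2\sum_{k_1+k_2+\dots=n}\prod_is_i^{k_i}\le p^2\prod_{i\ge2}(1-s_i)^{-1}.$$
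The same bound holds with $V$ in place of $U$. ∎

Given $\theta\ge0$, the *label* of $u\in\mathbb R^d$ is $\bot$ if $\min_j|u_j|\le\theta$, and is $\operatorname{sign}(u)$ otherwise. For $q\in(0,1]$, choose $\theta$ so that a standard Gaussian vector avoids $\bot$ with probability $q$. Its label then has the distribution $\pi$ with mass $q/N$ on each sign pattern. We drop $\bot$ when $q=1$.

Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $Q$, and put
$$I=-\tfrac12\ln\det(\mathbf I-Q^\top Q).$$
Let $P$ be the joint law of their labels, and let $P_0$ be the joint law of their sign patterns. With $s_i$ as in Lemma 5, put
$$\nu=\sum_{i\ge2}s_i,\qquad \chi=N\sum_{c,c'}P_0(c,c')^2.$$

**Lemma 6.** *If $I<\infty$, then*
$$\nu\le e^{2I+\sqrt{2dI}}-1,\qquad -\sum_{i\ge2}\ln(1-s_i)\le2(1+I)\nu.\tag{2}$$
*Fix $\varepsilon,q_0\in(0,1)$. Uniformly over $q\ge q_0$ and $I\le(1-\varepsilon)d\ln d$,*
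$$\chi\le d^{-50},\qquad\nu\le Nd^{-20}.\tag{3}$$

*Proof.* Let $\rho_1\ge\dots\ge\rho_d$ be the singular values of $Q$. By Mehler's formula, the conditional expectation operator from $L^2(g')$ to $L^2(g)$ has singular values $\prod_k\rho_k^{j_k}$, with $j_1,\dots,j_d\ge0$. The matrix $T$ is its compression to functions of the labels. Hence
$$s_2\le\rho_1,\qquad 1+\nu\le\prod_k(1-\rho_k)^{-1}=e^{2I}\prod_k(1+\rho_k).$$
Since $\sum_k\rho_k^2\le2I$, the first bound in (2) follows. For the second, use $-\ln(1-s)\le s(1-\ln(1-s))$ and $-\ln(1-\rho_1)\le2I+\ln2$.

For (3), let $g''$ be a conditionally independent copy of $g'$ given $g$. Jensen's inequality gives
$$\chi\le\Pr(\operatorname{sign}g'=\operatorname{sign}g'').$$
Put $\Sigma=\mathbf I-Q^\top Q$. The vectors $U=(g'+g'')/2$ and $V=(g'-g'')/2$ are independent, with covariances $\mathbf I-\Sigma/2$ and $\Sigma/2$. Almost surely, the signs agree exactly when $|V_j|<|U_j|$ for all $j$.

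Let $\omega_j^2$ be the variance of $V_j$ given $V_1,\dots,V_{j-1}$. A Gaussian of given variance is most likely to lie in a symmetric interval when it is centered. Revealing the $V_j$ in order therefore gives
$$\chi\le\mathbf E\prod_j\big(1-0.3\cdot\mathbf 1[|U_j|\le\omega_j]\big).$$
We have $\omega_j\le1$ and $\prod_j\omega_j=2^{-d/2}e^{-I}$. So at least $\varepsilon d/3$ indices satisfy $\omega_j\ge d^{-1+\varepsilon/2}$.

In distribution, $U=U^0+\zeta/\sqrt2$, where $\zeta$ is standard Gaussian and $U^0$ is an independent Gaussian with covariance at most $\mathbf I/2$. Except with probability $e^{-\Omega(d)}$, we have $\|U^0\|^2\le d$. In that event, at least $\varepsilon d/6$ of the indices just found also satisfy $|U^0_j|^2\le6/\varepsilon$.

Given $U^0$, the events $|U_j|\le\omega_j$ for these indices are independent. Each has probability at least $c_\varepsilon d^{-1+\varepsilon/2}$ for a constant $c_\varepsilon>0$. Thus
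$$\chi\le e^{-\Omega(d)}+\exp(-\Omega_\varepsilon(d^{\varepsilon/2}))\le d^{-50}.$$

For sign patterns $c,c'$ we have $T_{cc'}\le NP_0(c,c')/q$. The row and the column of $T$ indexed by $\bot$ each have norm at most $1$. Hence $\|T\|_F^2\le N\chi/q_0^2+2$, and $\nu\le\sqrt{N+1}\,\|T\|_F\le Nd^{-20}$. ∎

**Lemma 7.** *Let $2d\le a\le N$. Let $W,W'$ be independent uniformly random $d\times a$ matrices with orthonormal rows, and put $Q=WW'^\top$. Then $\mathbf Ee^{(a-2d)I}\le e^{d^3}$.*

*Proof.* The quantity $e^{-2I}$ is the Gram determinant of the $2d$ rows. It is therefore the product over $i$ of the squared distance from $w_i'$ to the span of the rows of $W$ and $w_1',\dots,w_{i-1}'$. Given these earlier vectors, the squared distance has law $\mathrm{Beta}\big(\frac{a-d-i+1}2,\frac d2\big)$. Writing $\mathrm B$ for the beta function,
$$\mathbf Ee^{(a-2d)I}=\prod_{i=1}^d\frac{\mathrm B\big(\frac{d-i+1}2,\frac d2\big)}{\mathrm B\big(\frac{a-d-i+1}2,\frac d2\big)}\le\left(\frac{\mathrm B(\frac12,\frac12)}{\mathrm B(a,d)}\right)^d\le a^{d^2}\le e^{d^3}.\qquad∎$$

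Now let $1\le t\le m\le n\le N$ with $n\ge2$, and take $q=m/n$. Let $F$ be the event that exactly $m$ of $n$ labels differ from $\bot$ and that these take at least $t$ values. Put $p=\pi^n(F)$. The function $x^m(1-x)^{n-m}$ is largest at $x=m/n$. Together with Lemma 4(1), this shows that $F$ satisfies the hypothesis of Lemma 5.

**Proposition 8.** *Fix $\varepsilon,q_0,\delta\in(0,1)$ and let $d\to\infty$. Suppose that $q\ge q_0$, $a\le N$ and $ad\ln d\ge(1+\varepsilon)\ln(1/p)$. Suppose also that either*

- *(i) $a\ge N/d^{10}$, or*
- *(ii) $t=m=n\le N/d^4$ and $a\ge N^\delta$.*

*Then, with high probability over Gaussian prototypes, some $W$ with orthonormal rows puts the labels of $Wv_1,\dots,Wv_n$ in $F$.*

*Proof.* Let $Z$ be the uniform probability measure of the set of such $W$. Then $\mathbf EZ=p$ and $\mathbf EZ^2=p^2\,\mathbf ER$, where $R=P^n(F\times F)/p^2$ is evaluated at the random $Q$ of Lemma 7. Since $\Pr(Z>0)\ge1/\mathbf ER$, it suffices to prove $\mathbf ER\le1+o(1)$. Lemmas 5 and 6 give
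$$\ln R\le2(1+I)\nu.\tag{4}$$
We split the expectation according to the value of $I$.

**Case 1: $I\le d^{-2}$.** By (2), $\nu=O(d^{-1/2})$. Hence $R\le1+o(1)$ uniformly.

**Case 2: $d^{-2}<I\le(1-\varepsilon/3)d\ln d$.** We show that $\ln R\le aI/2$. By Lemma 7, this range then contributes at most $\exp(d^3-(a/2-2d)d^{-2})=o(1)$.

**Case 2a: (i) holds.** By (3) and (4), $\ln R\le4d^2I\cdot Nd^{-20}\le aI/2$.

**Case 2b: (ii) holds and $I\le1$.** By (2) and (4), $\ln R\le4d^2Ie^{2+\sqrt{2d}}\le aI/2$.

**Case 2c: (ii) holds and $I>1$.** Here $P=P_0$. Put $z=n/N\le d^{-4}$. The product formula for $p$ and Lemma 4(3) give
$$zn/4\le\ln(1/p)\le zn.$$
For independent pairs $(c_i,c_i')\sim P$, put
$$A_k=P(\{c_1,\dots,c_k\}\times\{c_1',\dots,c_k'\}).$$
Bounding $A_n$ by $\sum_{i,j}P(c_i,c_j')$ gives $\mathbf E[NA_n]\le n(\chi+z)$. Changing one pair changes $NA_n$ by at most $2$. Let $\beta=\chi+z+2\sqrt z$, which is at most $3d^{-2}$ by (3). McDiarmid's inequality gives
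$$\Pr(A_n>\beta z)\le e^{-2zn}\le p^2.$$

Suppose that the first $k$ pairs have no repeat in either coordinate and that $A_k\le\beta z$. The next pair then avoids a repeat with probability
$$1-2k/N+A_k\le(1-k/N)^2(1+4\beta z).$$
Since $A_k$ is nondecreasing, multiplying these bounds gives $R\le1+e^{4\beta zn}$. Hence
$$\ln R\le1+48d^{-2}\ln(1/p)\le a/2\le aI/2.$$

**Case 3: $I>(1-\varepsilon/3)d\ln d$.** Use $R\le1/p$. By Lemma 7, this range contributes at most
$$\exp\left(\frac{ad\ln d}{1+\varepsilon}+d^3-(a-2d)(1-\varepsilon/3)d\ln d\right).$$
This is $o(1)$, because $(1+\varepsilon)(1-\varepsilon/3)>1$ and $a$ is exponential in $d$. ∎

**Proof of the upper bounds in Theorem 1.** For part 2, apply Proposition 8(i) with $t=m=n$ and $p=n!/n^n\ge e^{-n}$.

For part 1, let $(q,s)$ attain $r_\alpha(\kappa)$. Since $r_\alpha(\kappa)<\alpha$, we have $q>0$. Fix $\eta\in(0,1)$.

If $\kappa>0$, put $s'=(1-\eta)s+\eta(1-e^{-q})$. Then $0<s'<q$, and $J(q,s')\le(1-\eta)\kappa$ by convexity. For $m=\lfloor qn\rfloor$ and $t=\lfloor s'n\rfloor$, Lemma 4(2) gives
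$$p\ge\frac{\Pr(O_m=t)}{n+1}\ge e^{-(1-\eta)\kappa n-o(n)}.$$
So Proposition 8(i) supplies a matrix $W$.

If $\kappa=0$, then $s=1-e^{-q}$, and we take any fixed $W$ with orthonormal rows. By McDiarmid's inequality, with high probability $qn+o(n)$ labels avoid $\bot$ and they take $sn+o(n)$ values.

In both cases, choose one class from each occupied sign pattern $c$, give it the codeword $-c$, and extend this to a bijection. Scale $W$ by $\tau/\theta$, or let the scale tend to infinity if $\theta=0$. The noiseless risk is then at most $r_\alpha(\kappa)+\eta+o(1)$.

It remains to add the noise. Put $\gamma=\max(d^{-2},2\sigma\sqrt{\ln d})=o(1/d)$ and $k=\lceil\eta n/d\rceil$. We claim that, with high probability, no unit vector $w$ has $|w\cdot v_y-\theta|\le\gamma$ for $k$ different prototypes.

With high probability, the matrix of prototypes has operator norm at most $2\sqrt n$. Suppose that such a $w$ exists, and round it to a $d^{-3}$-net of the sphere, which has size at most $(3d^3)^a=e^{O(n/d)}$. The $k$ inner products then lie within Euclidean distance $2\gamma\sqrt k$ of $(\theta,\dots,\theta)$. For a fixed net point and a fixed set of $k$ classes, a volume bound shows that this has probability at most $(4\gamma)^k$. The union bound is
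$$e^{O(n/d)}(4e\gamma d/\eta)^k=o(1),$$
which proves the claim.

Apply the claim to each $\pm w_j$. All but $2dk\le2\eta n+2d$ prototypes have every $|w_j\cdot v_y|$ farther than $\gamma$ from $\theta$. For each of these, the noise changes the label with probability at most $2de^{-2\ln d}=2/d$. The risk under $D$ is thus at most $r_\alpha(\kappa)+3\eta+o(1)$, and $\eta$ was arbitrary. ∎

## C. Proof of the Guarantee for the Code Selection Algorithm

We use two published results.

- **Forster transforms.** Given $k\ge r$ vectors in general position in $\mathbb R^r$, there is an invertible linear map whose normalized images satisfy $\sum_iu_iu_i^\top=(k/r)\mathbf I$ (Forster, 2002). A map achieving $\sum_iu_iu_i^\top\preceq2(k/r)\mathbf I$ can be found in randomized polynomial time (Diakonikolas et al., 2023).
- **Gaussian Hölder inequality.** Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors whose joint covariance is at most $K\mathbf I$. Then $\mathbf E\prod_if_i(X_i)\le\prod_i(\mathbf Ef_i(X_i)^K)^{1/K}$ for all nonnegative measurable $f_i$ (Chen et al., 2015, Theorem 1).

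Call a subcube an *$l$-subcube* if its free coordinates are exactly block $l$. Let $b_l$ be the size of that block, and put $\mu_l=2^{b_l}/L$ and $\epsilon=1/(3L)$.

**Lemma 9.** *Suppose that, for every $l$, every $l$-subcube is assigned to between $(1-\epsilon)\mu_l$ and $(1+\epsilon)\mu_l$ classes of group $l$. Then the matching in step 4 exists.*

*Proof.* Let $U\subseteq\{\pm1\}^d$ have density $u$. By Hall's theorem, it suffices to show that at most $un$ classes have their subcube inside $U$.

Let $u_l$ be the fraction of $l$-subcubes contained in $U$, and let $\bar u$ be the average of the $u_l$. Counting these classes directly, and also through their complement, shows that there are at most
$$n\big(\bar u+\epsilon\min(\bar u,1-\bar u)\big)$$
of them. The Efron–Stein inequality for $\mathbf 1_U$, with the $L$ blocks as independent variables, gives
$$u(1-u)\le\sum_l(u-u_l)=L(u-\bar u).$$
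Hence
$$\min(\bar u,1-\bar u)\le\min(u,1-u)+(u-\bar u)\le(2L+1)(u-\bar u).$$
Since $\epsilon(2L+1)\le1$, the count is at most $un$. ∎

**Proof of Theorem 2.** For part 1 we may assume $a<n$, so that $d>4b\ge20$. The hypothesis gives $a\ge2n/L$.

In step 2, the projected vectors are in general position in dimension $r=a-n/L\ge n/L$. Their number is $n-n/L$, which lies between $r$ and $Lr$. So the required transform exists and can be computed.

Fix a group $l$. For each class $y$ in it, let $X_y$ collect the Gaussian values that $y$ receives in step 3, one for each bit outside block $l$. Each $X_y$ is standard. Different bits are independent, and for each bit the covariance across classes is a Gram matrix of norm at most $K=2L$. The joint covariance is therefore at most $K\mathbf I$.

Let $S$ count the classes assigned to a given $l$-subcube. Let $S_0$ be binomial with $n/L$ trials and success probability $2^{b_l-d}$, so that its mean is $\mu_l$. The Gaussian Hölder inequality gives
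$$\mathbf Ee^{\lambda S/K}\le(\mathbf Ee^{\lambda S_0})^{1/K}\quad\text{for all real }\lambda.$$
Chernoff's bounds thus hold for $S$ with the exponent divided by $K$:
$$\Pr(|S-\mu_l|>\epsilon\mu_l)\le2\exp\Big(-\frac{\epsilon^2\mu_l}{3K}\Big)\le2\exp\Big(-\frac{d^5}{54L^4}\Big)\le2e^{-d}.$$
There are at most $2^d$ subcubes to consider. So Lemma 9 applies with probability at least $1-2(2/e)^d>\frac12$, and a maximum matching algorithm finds the matching.

To construct $W$, take a bit $j$ in block $l$. Pull $\xi_j$ back through the linear maps of step 2. This gives a functional $w_j^0$ that vanishes on group $l$ and, almost surely, has the required strict sign on every other prototype. The prototypes in group $l$ are linearly independent, so some functional $w_j^1$ takes their matched signs as its values. Then $w_j=w_j^0+\lambda w_j^1$ has all the required signs for small $\lambda>0$.

For part 2, take $v_y=(1,y,\dots,y^{a-1})$. Each row of $W$ changes sign at most $a-1$ times along $y=1,\dots,n$. Separating all consecutive pairs requires $d(a-1)\ge n-1$. ∎

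## D. Proof of the Threshold for Longer Codes

Put $z=n/N$ and $\Lambda=N\varphi(z)$. Since $\varphi(z)=\sum_{k\ge2}z^k/(k(k-1))$, the function $\varphi(z)/z^2$ is continuous on $[0,1]$ with values in $[\frac12,1]$. In particular,
$$N^{\delta/2}/2\le n^2/(2N)\le\Lambda\le n.$$

**Proof of Theorem 3.** *Above the threshold.* By discarding features, we may assume that $a=\lceil(1+\varepsilon)a^*\rceil$. Take $t=m=n$. Lemma 4(3) gives $\ln(1/p)\le\Lambda$. If $z>d^{-4}$, then $a\ge N/d^{10}$, and Proposition 8(i) applies. Otherwise Proposition 8(ii) applies, since $a\ge N^{\delta/3}$.

*Below the threshold.* Normalize the rows of a candidate $W$, and round each to a $d^{-1-\varepsilon}$-net of the unit sphere. The number of rounded matrices is at most
$$(3d^{1+\varepsilon})^{ad}\le e^{(1-\varepsilon^2+o(1))\Lambda}.\tag{5}$$
Fix a rounded matrix $W^0$ and a small constant $\eta>0$. We bound the probability that some $W$ rounding to $W^0$ separates the prototypes.

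Call $v$ *safe* if $|w_j^0\cdot v|\ge d^{-1-\varepsilon/2}$ for all $j$. A prototype is unsafe with probability at most $d^{-\varepsilon/2}$. If the safe vectors with sign pattern $c$ have Gaussian measure $\mu_c$, divide them into $\lceil\eta N\mu_c\rceil$ bins of equal measure. This gives at most $(1+\eta)N$ bins, each of measure at most $1/(\eta N)$.

A *collision* is a pair of prototypes in the same bin. Put $k=\lceil\eta\Lambda\rceil$.

**Case 1: there are no $k$ disjoint collisions.** Then some $j<k$ disjoint pairs collide, and the remaining prototypes have no collision. At least $(1-3\eta)n$ prototypes remain.

For a fixed choice of the pairs, the probability that more than $\eta n$ remaining prototypes are unsafe is at most $2^nd^{-\varepsilon\eta n/2}\le e^{-n}$. Otherwise, condition on which ones are safe, and apply Lemma 4(1) and (3) with $\lfloor(1+\eta)N\rfloor$ bins. They have no collision with probability at most $e^{-N\varphi((1-6\eta)z)}$. This case therefore has probability at most
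$$\sum_{j<k}\frac1{j!}\Big(\frac{n^2}{2\eta N}\Big)^j\Big(e^{-n}+e^{-N\varphi((1-6\eta)z)}\Big)\le2\Big(\frac e{\eta^2}\Big)^ke^{-N\varphi((1-6\eta)z)}.$$
By uniform continuity of $\varphi(z)/z^2$, we can choose $\eta=\eta(\varepsilon)$ so that this is at most $e^{-(1-\varepsilon^2/2)\Lambda}$.

**Case 2: there are $k$ disjoint collisions, and some $W$ rounding to $W^0$ separates them all.** Each pair then has a member $v$ whose sign changes in some row $j$. Let $u_j$ be the unit vector along $w_j-w_j^0$. Since $v$ is safe, $|u_j\cdot v|\ge d^{\varepsilon/2}$.

There are at most $(2d)^kn^{2k}/k!$ ways to choose the pairs, the member of each pair, its row $j$, and the sign of $u_j\cdot v$. Fix one such choice. For each row with $k_j>0$ chosen members, let $G_j$ be their signed sum divided by $\sqrt{k_j}$. The $G_j$ are independent standard Gaussian vectors in $\mathbb R^a$, and the event requires
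$$\sum_j\|G_j\|^2\ge\sum_j(u_j\cdot G_j)^2\ge kd^\varepsilon.$$
By the chi-square moment generating function, this has probability at most $2^{ad/2}e^{-kd^\varepsilon/4}$.

Given the chosen members, their partners fall in the same bins with probability at most $(\eta N)^{-k}$. Since $ad\le\Lambda$, this case has probability at most
$$(4ed/\eta^2)^k\,2^{\Lambda/2}\,e^{-kd^\varepsilon/4}\le e^{-\Lambda}.$$

Adding the two cases and multiplying by (5), the prototypes are separable with probability at most $2e^{-(\varepsilon^2/2-o(1))\Lambda}$, which tends to zero. ∎
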